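# Transforming Branch Support Improves the Consistency Guarantees of Weighted ASTRAL under the MSC+Error+Support Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased gene tree estimation can mislead summary methods however many genes are used. Zhang and Mirarab proved that, under their MSC+Error+Support model, weighting quartets by support guarantees consistency under strictly more conditions than unweighted ASTRAL. We improve on support weighting in the same model and determine how much improvement is possible. Let the bias be at most $\beta\in(0,1]$ and the mean gene quality at least $a\in(0,1)$. First, we give weights whose guarantees strictly contain that of support weighting. Second, when the bias may depend on the true gene tree, we find the exact worst-case branch length above which consistency is possible. A hinge-shaped weight, tuned to $a$ and $\beta$, succeeds above this length. At or below it, two species trees on four taxa can produce the same distribution of topologies and supports. Third, when quality and bias are jointly independent of the true gene tree, the optimal threshold is $\beta^2(1-a)/(6a^2)+O(\beta^3)$ as $\beta\to0$ with $a$ fixed. Support weighting needs branches of order $\beta$ in this setting. Subtracting $2/3$ from each quartet support attains the quadratic order with no tuning.

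**Key words:** Phylogenomics, ILS, weighted ASTRAL, gene tree estimation error, statistical consistency, identifiability.

## Introduction

Under the multi-species coalescent (MSC), the most probable unrooted gene tree on four species agrees with the species tree (Allman et al., 2011). ASTRAL (Mirarab et al., 2014) builds on this fact and is statistically consistent given true gene trees. Its guarantee survives some forms of symmetric estimation error (Shekhar et al., 2017). Systematic error is more serious: with loci of bounded length, long branch attraction can make summary methods converge to a wrong tree (Roch et al., 2019).

Zhang and Mirarab (2022) responded by weighting each gene tree quartet by its support, a method called wASTRAL-s. They analyzed it in the MSC+Error+Support model, where each gene has a quality $\alpha$ and its errors have bias at most $\beta$. Their Theorem 1 shows that the conditions guaranteeing consistency of wASTRAL-s strictly contain those for ASTRAL. Weighting has since been added to ASTRID (Liu and Warnow, 2023) and TREE-QMC (Han and Molloy, 2025). To our knowledge, that theorem remains the strongest consistency guarantee for this model.

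The theorem compares two methods, and both need species tree branches of length proportional to $\beta$. It does not say whether this requirement comes from the data or from the choice of weight.

Here, we answer that question, for $0<\beta\le1$, with three results. *i*) Other functions of support have guarantees strictly containing that of wASTRAL-s. *ii*) If the bias can depend on the true gene tree, a hinge weight attains the exact worst-case limit among all methods that use topologies and supports. *iii*) If quality and bias are jointly independent of the true gene tree, that limit is quadratic in $\beta$. We determine it up to absolute constants for all parameter values, and we find its leading constant as $\beta\to0$.

The model and the framework of weighted quartet scores are due to Zhang and Mirarab. We also use three classical ideas: dividing by a sampling probability (Horvitz and Thompson, 1952), making a score insensitive to a nuisance parameter to first order (Neyman, 1959), and certifying a robust test by a least favorable pair of models (Huber, 1965).

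## Result

### Weighting schemes

We give a gene tree quartet with support $s$ the weight $\varphi(s)$ and seek the binary species tree of largest total weight. ASTRAL uses $\varphi(s)=1$, and wASTRAL-s uses $\varphi(s)=s$. We write $x_+=\max(x,0)$.

**Hinge weighting** uses
$$\varphi_\tau(s)=(1-\tau/s)_+ .$$
It ignores supports below $\tau$. With $\tau=(1+\beta)/(3+2\beta)$, its guarantee contains that of wASTRAL-s for every distribution of gene quality (Theorem 1). The same theorem gives a second weight with this property that does not require knowing $\beta$.

**Centered weighting** uses
$$\varphi_c(s)=s-\tfrac23 ,$$
so that a poorly supported quartet counts against its own topology. In the model, a topology reported with probability $q$ has support $q$. Its expected weight is therefore $(q-\frac13)^2-\frac19$. An uninformative gene has $|q-\frac13|\le\beta/3$, so it distorts the scores by only $O(\beta^2)$. Under independent bias, the first-order distortion also cancels for informative genes as the branch length tends to zero (Proposition 5).

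### Comparison of guarantees

We measure a branch of $d$ coalescent units by $\theta=1-e^{-d}$. The *threshold* of a method is the value of $\theta$ above which it is always consistent, given bias at most $\beta$ and mean quality at least $a$. Table 1 compares thresholds.

| Method | Bias | Leading term as $\beta\to0$ | $\beta=0.05$ | $0.1$ | $0.2$ |
|---|---|---|---|---|---|
| ASTRAL | either | $\frac{2(1-a)}{3a}\beta$ | 0.033 | 0.067 | 0.133 |
| wASTRAL-s | either | $\frac{4(1-a)}{3a(2+a)}\beta$ | 0.027 | 0.054 | 0.110 |
| Hinge (best possible) | general | $\frac{1-a}{3a}\beta$ | 0.017 | 0.035 | 0.073 |
| Centered (upper bound) | independent | $\frac{(1-a)\max(a,1-a)}{3a^2}\beta^2$ | 0.0009 | 0.0039 | 0.019 |
| Best possible | independent | $\frac{1-a}{6a^2}\beta^2$ | | | |

**Table 1.** Worst-case thresholds for $\theta$. The numerical columns use $a=1/2$ and come from (5), Theorem 2 and (8), not from the leading terms.

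## Discussion

### Further observations

Under independent bias, the linear dependence of wASTRAL-s on $\beta$ comes from its weight. For fixed $a$, centering improves the threshold by a factor that tends to infinity as $\beta\to0$. In that limit it is within a factor $2\max(a,1-a)<2$ of the best possible method, and it is asymptotically optimal when $a=1/2$. When bias can respond to the true gene tree, linear dependence is unavoidable.

Centering does not dominate wASTRAL-s in every instance. Take $\beta=1$, $\alpha=4/9$ and error probabilities $(0,\frac23,\frac13)$. As $\theta\to1$, the probabilities of reporting the three topologies tend to $(12,10,5)/27$. Then wASTRAL-s selects the correct first topology, while centering selects the third. Containment of guarantees is claimed only for the weights of Theorem 1.

### Limits and future work

Our results inherit the strong assumption that support equals the conditional probability of the reported topology. Small departures are tolerated. If supports are wrong by $\varepsilon$ on average, an $L$-Lipschitz weight changes each expected score difference by at most $L\varepsilon$. We have not tested the weights on sequence data.

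The impossibility results are worst-case statements witnessed on four species. They do not cover methods that use sequences or gene tree branch lengths, which the error model does not describe. Under independent bias, the exact threshold at a fixed $\beta$ remains open.

## Material and Methods

### Notation and background

Let $S^*$ be a binary species tree on $n\ge4$ species. The input consists of $k$ independent, identically distributed estimated gene trees on these species, with supports. For a quartet $Q$, number its topologies $1,2,3$, with $1$ displayed by $S^*$. Put $\theta=\theta_Q=1-e^{-d}\in(0,1)$, where $d$ is its internal length in coalescent units. Under the MSC, the true gene topology $T$ has probabilities (Allman et al., 2011)
$$\pi_1=\frac{1+2\theta}{3},\qquad \pi_2=\pi_3=\frac{1-\theta}{3}.$$

Throughout, $0<\beta\le1$ and
$$l=\frac{1-\beta}{3},\qquad h=\frac{1+\beta}{3},\qquad \alpha_0=\frac{2\beta}{3+2\beta},\qquad \tau_0=\frac{1+\beta}{3+2\beta}.$$
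The restriction $\beta\le1$ is the one under which the worst case of Zhang and Mirarab, $(l,h,\frac13)$, is a probability vector.

**MSC+Error+Support model.** For each quartet, a gene has a quality $\alpha\in[0,1]$, independent of $T$. It also has a probability vector $p$ with all entries in $[l,h]$. Put $y=1-\alpha$ and
$$q_i=\alpha\,\mathbf 1\{T=i\}+y\,p_i .\tag{1}$$
Given $(T,\alpha,p)$, the estimated topology $\hat T$ equals $i$ with probability $q_i$. Its support is $s=q_{\hat T}$. The distributions may vary among quartets, and no independence between quartets is assumed.

We distinguish two versions. Under **general bias**, $p$ may depend on $(T,\alpha)$ in any way. Under **independent bias**, the pair $(\alpha,p)$ is independent of $T$. The bounds of Zhang and Mirarab hold in both versions, and their worst-case example has independent bias.

**Scores.** For a bounded measurable $\varphi$, the score of a binary tree $S$ is the sum of $\varphi(s)$ over all genes and quartets for which $S$ displays $\hat T$. The $\varphi$-weighted method maximizes this score. Put $f(x)=x\varphi(x)$. The expected weight of topology $i$ in one gene is $\mathbb E f(q_i)$. We call
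$$\mathbb E[f(q_1)-f(q_j)],\qquad j=2,3,$$
the *margins*. Adding a constant to $f$ leaves them unchanged. The assumptions are symmetric in topologies 2 and 3, so we prove margin bounds only for $j=2$.

**Thresholds.** Fix $a\in(0,1)$, $\beta$, and a version of the model. Consider all models with $\mathbb E\alpha\ge a$ for every quartet. The threshold of a method is the infimum of those $t\in[0,1]$ for which it is consistent in every such model with all $\theta_Q>t$. Let $\theta_{\rm gen}(a,\beta)$ and $\theta_{\rm ind}(a,\beta)$ be the infima of this threshold over all methods, under general and independent bias respectively. A method sees topologies and supports and may know $a$ and $\beta$.

### Theoretical results: larger regions of consistency and their limits

Proofs are in the Appendix. Define
$$M_f(\alpha)=\pi_1f(\alpha+yl)+(1-\pi_1)f(yl)-\pi_2f(\alpha+yh)-(1-\pi_2)f(yh).\tag{2}$$

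**Proposition 1.**

*(i) Suppose $|\varphi|\le B$ and all margins are at least $m>0$. Then $S^*$ is the unique maximizer with probability at least $1-2\binom n4e^{-km^2/(2B^2)}$.*

*(ii) If $f$ is nondecreasing, the margins under general bias are at least $\mathbb EM_f(\alpha)$. Equality holds against topology 2 when $p\equiv(l,h,\frac13)$.*

*(iii) Suppose $q_1$ and $q_2$ have the same distribution in a four-species model. Then relabeling the species gives a model with a different species tree and the same input distribution. No method is consistent in both.*

For ASTRAL and wASTRAL-s, expanding (2) gives, respectively,
$$M_u(\alpha)=\theta\alpha-\tfrac23\beta y,\tag{3}$$
$$M_s(\alpha)=\tfrac{\theta}{9}\big[(3+2\beta)\alpha^2+2(3-\beta)\alpha\big]-\tfrac49\beta y .\tag{4}$$
Their expectations are the bounds in Proposition 1 of Zhang and Mirarab (2022). Both functions are convex and increasing in $\alpha$, so the worst case is $\alpha\equiv a$ and $p\equiv(l,h,\frac13)$. A negative margin on four species implies inconsistency by the law of large numbers. In either version of the model, the two thresholds are therefore
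$$\min\Big\{1,\frac{2\beta(1-a)}{3a}\Big\}\quad\text{and}\quad\min\Big\{1,\frac{4\beta(1-a)}{a[6-2\beta+(3+2\beta)a]}\Big\}.\tag{5}$$

#### Improving on weighting by support

Write $M_\tau$ for (2) with the hinge function $f(x)=(x-\tau)_+$. Write $M_\circ$ for (2) with
$$f_\circ(x)=\big(x^2-\tfrac1{36}\big)_++\tfrac12\big(\tfrac19-(1-x)^2\big)_+ ,$$
and let $\varphi_\circ(s)=f_\circ(s)/s$. Both functions $f$ are nondecreasing on $[0,1]$, and both weights are taken to be zero at $s=0$.

**Proposition 2.** *For all $\theta\in(0,1)$ and $\alpha\in[0,1]$,*
$$M_{\tau_0}(\alpha)\ge(1-\tau_0)M_s(\alpha)\qquad\text{and}\qquad M_\circ(\alpha)\ge M_s(\alpha).$$
*The first inequality is strict for $0<\alpha<1$, and the second for $\alpha>2/3$.*

**Theorem 1.** *Assume general bias. Whenever the guarantee for wASTRAL-s holds, that is, $\mathbb EM_s(\alpha)>0$ for every quartet, the weights $\varphi_{\tau_0}$ and $\varphi_\circ$ both give consistent estimators of $S^*$.*

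*The containment is strict. Fix $\beta$ and a distribution of $\alpha$ with $\mathbb P(0<\alpha<1)>0$ for which the guarantee holds at some $\theta\in(0,1)$. On four species, there is an open interval of $\theta$ where $\varphi_{\tau_0}$ is consistent for every admissible $p$, while wASTRAL-s with $p\equiv(l,h,\frac13)$ fails with probability tending to one. The same holds for $\varphi_\circ$ if $\mathbb P(2/3<\alpha<1)>0$.*

#### General bias

For $\theta\in[0,1]$, put
$$\tau_1(\theta)=\frac13+\frac{\beta(1-\theta)}{9(1+\theta)},\qquad \tau(\theta)=\max\{\tau_0,\tau_1(\theta)\},$$
$$C(\theta)=\frac{2\beta+(6+\beta)\theta}{9},\qquad U(\theta)=\frac{\theta\,(1-\tau(\theta))}{C(\theta)}.\tag{6}$$
Since $\theta/C(\theta)$ is strictly increasing and $\tau(\theta)$ is nonincreasing, the continuous function $U$ is strictly increasing. It runs from $U(0)=0$ to $U(1)=1-\alpha_0$.

**Proposition 3.** *If $\tau(\theta)\le\tau\le h$, then $M_\tau(\alpha)\ge\theta(1-\tau)-C(\theta)y$ for all $\alpha\in[0,1]$.*

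**Proposition 4.** *For every $\theta\in(0,1)$, there is a four-species model with general bias in which $\mathbb Ey=U(\theta)$ and $q_1,q_2$ have the same distribution.*

These two bounds meet exactly.

**Theorem 2.** *If $a\le\alpha_0$, then $\theta_{\rm gen}(a,\beta)=1$. If $a>\alpha_0$, then $\theta_{\rm gen}(a,\beta)$ is the unique solution $\theta^*\in(0,1)$ of*
$$U(\theta^*)=1-a .$$
*In the latter case, hinge weighting with $\tau=\tau(\theta^*)$ is consistent under general bias whenever every quartet has $\mathbb E\alpha\ge a$ and $\theta_Q>\theta^*$. For each $\theta\in(0,\theta^*]$, two four-species models with this $\theta$, general bias and $\mathbb E\alpha\ge a$ have different species trees and identical input distributions. For fixed $a$, $\theta^*=\beta(1-a)/(3a)+O(\beta^2)$ as $\beta\to0$.*

#### Independent bias

Put
$$\kappa=\frac{\beta^2(1-a)}{a^2}.$$

**Proposition 5.** *Under independent bias, the margins of centered weighting are at least*
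$$\tfrac19\Big(\theta\big(3\,\mathbb E\alpha^2-4\beta\,\mathbb E[\alpha y]\big)-\beta^2\,\mathbb Ey^2\Big).$$

To reach the best constant, we tune the weight to $a$. Let $r=1/a$ and $\Psi(v)=v^r-1+r(1-v)$ for $v\in[0,1]$. Define
$$f_a(x)=\begin{cases}\Psi(3x),&x\le\frac13,\\[2pt] 4\Psi\big(\tfrac32(1-x)\big),&x\ge\frac13,\end{cases}\qquad \varphi_a(s)=\frac{f_a(s)-f_a(0)}{s}.\tag{7}$$
As $\Psi(1)=\Psi'(1)=0$, the function $f_a$ is continuously differentiable. Hence $\varphi_a$ extends continuously to $[0,1]$. For $a=1/2$ it equals $9\varphi_c$.

**Proposition 6.** *Assume independent bias, $\mathbb E\alpha\ge a$ and $\beta<1$. Let $K=\max\{(1-\beta)^{r-2},(1+\beta)^{r-2}\}$. Then $\mathbb E\Psi(y)\ge(1-a)/e$, and the margins of $\varphi_a$ are at least*
$$3\,\mathbb E\Psi(y)\,\big[\theta(1-e\beta/a)-K\kappa/6\big].$$

**Proposition 7.** *Let $t>0$, $0<b\le\frac12$ and $tb\le1$. There are $\zeta\in(0,b]$ and a four-species model with independent bias at most $b+\zeta$ in which $q_1,q_2$ have the same distribution,*
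$$\mathbb E\alpha\ge\frac1{(1+t)(1+8tb)},\qquad\text{and}\qquad\theta\ge\frac14\min\Big\{1,\frac{t(t+1)b^2}{8}\Big\}.$$
*As $b\to0$, uniformly for $t$ in compact subsets of $(0,\infty)$, we have $\zeta=O(b^2)$ and $\theta=t(t+1)b^2/6+O(b^4)$.*

**Theorem 3.** *Assume independent bias, and let $\theta_c(a,\beta)$ be the threshold of centered weighting.*

*(i) There is an absolute constant $c_0>0$ such that, for all $a\in(0,1)$ and $\beta\in(0,1]$,*
$$c_0\min\{1,\kappa\}\le\theta_{\rm ind}(a,\beta)\le\theta_c(a,\beta)\le\min\{1,4\kappa\}.$$
*If $4\beta(1-a)<3a$, then also*
$$\theta_c(a,\beta)\le\frac{\kappa\max(a,1-a)}{3-4\beta(1-a)/a}.\tag{8}$$

*(ii) For fixed $a$, as $\beta\to0$,*
$$\theta_{\rm ind}(a,\beta)=\frac{1-a}{6a^2}\,\beta^2+O(\beta^3).$$
*The threshold of $\varphi_a$ has the same expansion.*

**Remark.** The margin bounds in Theorems 2 and 3 are uniform over the stated classes, and Proposition 1(i) uses only independence between genes. The consistency claims in these theorems therefore also hold when each gene has its own distribution of $(\alpha,p)$ satisfying the assumptions.

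### Optimization algorithm

Consistency does not require a global search. On the event used to prove Proposition 1(i), the correct topology has strictly the largest total weight in every quartet. Every restriction of $S^*$ then uniquely maximizes the restricted score. Inserting species one at a time at the best position thus returns $S^*$ in polynomial time, as in Theorem 4 of Zhang and Mirarab (2022).

The new weights also fit their implicit scoring. They define quartet support by $s=1-\prod_e(1-s(e))$, where the product runs over the branches of the quartet's internal path. Hence $1-(1-s)^j$ is the wASTRAL-s weight for the branch supports $1-(1-s(e))^j$. A polynomial weight of degree $D$ therefore gives a linear combination of one unweighted score and $D$ wASTRAL-s scores. Centering is the case $D=1$. Our other weights are continuous, and a uniform polynomial approximation within $\varepsilon$ changes each margin by at most $\varepsilon$.

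## References

Allman, E. S., Degnan, J. H., and Rhodes, J. A. (2011). Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *Journal of Mathematical Biology*, 62:833–862.

Han, Y. and Molloy, E. K. (2025). Improved robustness to gene tree incompleteness, estimation errors, and systematic homology errors with weighted TREE-QMC. *Systematic Biology*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685.

Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36:1753–1758.

Liu, B. and Warnow, T. (2023). Weighted ASTRID: fast and accurate species trees from weighted internode distances. *Algorithms for Molecular Biology*, 18:6.

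Mirarab, S., Reaz, R., Bayzid, M. S., et al. (2014). ASTRAL: genome-scale coalescent-based species tree estimation. *Bioinformatics*, 30(17):i541–i548.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume*, pages 213–234.

Roch, S., Nute, M., and Warnow, T. (2019). Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. *Systematic Biology*, 68(2):281–297.

Shekhar, S., Roch, S., and Mirarab, S. (2017). Species tree estimation using ASTRAL: how many genes are enough? arXiv:1704.06831.

Zhang, C. and Mirarab, S. (2022). Weighting by gene tree uncertainty improves accuracy of quartet-based species trees. *Molecular Biology and Evolution*, 39(12):msac215.

## Appendix: Proofs

We often use $\pi_1-\pi_2=\theta$, $1-\pi_1=2\pi_2$ and $1-\pi_2=\pi_1+\pi_2$.

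### Margins and indistinguishability

**Proof of Proposition 1.** (i) For one quartet, a gene's contribution to the weight of topology 1 minus that of topology $j$ lies in $[-B,B]$ and has mean at least $m$. By Hoeffding's (1963) inequality, the sum of $k$ independent such variables is nonpositive with probability at most $e^{-km^2/(2B^2)}$. Take a union bound over the $2\binom n4$ comparisons, as in Shekhar et al. (2017). Outside these events, $S^*$ has strictly the best topology on each quartet. Any other binary tree differs on some quartet and has a smaller score.

(ii) Monotonicity gives $f(q_1)\ge f(\alpha\mathbf 1\{T=1\}+yl)$ and $f(q_2)\le f(\alpha\mathbf 1\{T=2\}+yh)$, with equality for $p=(l,h,\frac13)$. Average over $T$, which is independent of $\alpha$.

(iii) Let $\nu_i$ be the distribution of $q_i$. For a Borel set $E$,
$$\mathbb P(\hat T=i,\ s\in E)=\int_E x\,\nu_i(dx).$$
If $\nu_1=\nu_2$, the input distribution is unchanged by interchanging topologies 1 and 2. A transposition of two species performs this interchange, and it changes the species tree. ∎

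### Improving on weighting by support

For $\tau\in[l,h]$ we have $yl\le\tau\le\alpha+yh$, so
$$M_\tau(\alpha)=\pi_1(\alpha+yl-\tau)_+-\pi_2(\alpha+yh-\tau)-(1-\pi_2)(yh-\tau)_+ .\tag{9}$$
We also use that
$$\alpha+yl=yh=\tau_0\quad\text{when }\alpha=\alpha_0.\tag{10}$$

**Proof of Proposition 2.** By (9) and (10), $M_{\tau_0}$ is affine on $[0,\alpha_0]$ and on $[\alpha_0,1]$. By (4), $M_s$ is strictly convex. So $D=M_{\tau_0}-(1-\tau_0)M_s$ is strictly concave on each of these intervals, and it suffices to evaluate $D$ at their endpoints.

First, $D(1)=0$ and
$$D(0)=-(h-\tau_0)+\tfrac49\beta(1-\tau_0)=\frac{2\beta(1-\beta)}{9(3+2\beta)}\ge0 .$$
At $\alpha_0$, the four arguments in (2) are $\tau_0,\ \tau_0-\alpha_0,\ \tau_0+\alpha_0,\ \tau_0$. Hence $M_{\tau_0}(\alpha_0)=-\pi_2\alpha_0$ and
$$M_s(\alpha_0)=\pi_2\alpha_0(\alpha_0-6\tau_0)=-2\pi_2\alpha_0 .$$
Thus $D(\alpha_0)=\pi_2\alpha_0(1-2\tau_0)>0$. This proves the first inequality and its strictness.

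For the second, let $H(x)=(\frac1{36}-x^2)_+$. On $[0,1]$ this function is nonincreasing, and it vanishes for $x\ge\frac16$. We have $f_\circ(x)=x^2+g(x)-\frac1{36}$, where $g(x)=H(x)+2H((1-x)/2)$. So $M_\circ-M_s=M_g$.

Let $H_1\ge H_2\ge H_3\ge H_4$ be the values of $H$ at
$$yl\ \le\ y(1-h)/2\ \le\ y(1-l)/2\ \le\ yh .$$
Since $yh\le\frac23$ and $\alpha+yh\ge\frac13$,
$$g(yl)=H_1,\quad g(\alpha+yh)=2H_2,\quad g(\alpha+yl)\ge2H_3,\quad g(yh)=H_4 .$$
Therefore
$$M_g\ge2\pi_1H_3+2\pi_2(H_1-H_2)-(\pi_1+\pi_2)H_4\ge\theta H_3\ge0 .$$
If $\alpha>2/3$, then $y(1-l)/2<1/6$ and $H_3>0$. ∎

**Proof of Theorem 1.** Containment follows from Propositions 1(i), 1(ii) and 2.

For strictness, $\mathbb EM_s(\alpha)$ is affine in $\theta$. It is negative at $\theta=0$ because $\mathbb Ey>0$, and it is positive at some $\theta<1$. So it has a root $\theta_s\in(0,1)$ and is negative below that root. At $\theta_s$, the strict inequalities in Proposition 2 give $\mathbb EM_{\tau_0}>0$ and $\mathbb EM_\circ>0$ under the respective hypotheses. By continuity, these persist for $\theta$ slightly below $\theta_s$.

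For such $\theta$, the new weights are consistent by Proposition 1. With $p\equiv(l,h,\frac13)$, wASTRAL-s has a negative margin. Topology 2 then outscores topology 1 with probability tending to one. ∎

### General bias

Direct substitution gives
$$C(\theta)=\pi_1(1-l)-\pi_2(1-h),\qquad(1+\theta)\tau_1(\theta)=\pi_1l+(1-\pi_2)h .\tag{11}$$

**Proof of Proposition 3.** Using $x_+=x+(-x)_+$ in (9), together with (11),
$$M_\tau(\alpha)=\theta(1-\tau)-C(\theta)y+\pi_1(\tau-\alpha-yl)_+-(1-\pi_2)(yh-\tau)_+ .$$
If $y\le\tau/h$, the last term vanishes and the claim follows. For $y\in[\tau/h,1]$ it suffices to show
$$\pi_1\big(\tau-1+y(1-l)\big)\ge(1-\pi_2)(yh-\tau).$$
Both sides are affine in $y$. At $y=\tau/h$, the inequality is equivalent to $\tau\ge h/(1+h-l)=\tau_0$. At $y=1$, it is equivalent to $\tau\ge\tau_1(\theta)$ by (11). ∎

**Proof of Proposition 4.** Put $\rho=\pi_2/\pi_1<1$ and $\gamma=(1-h)/(1-l)<1$. Independently of $T$, give a gene the level $j\in\{0,1,\dots\}$ with probability $m_j$, and set $y=y_j=y_0\gamma^j$. The values $m_j$ and $y_0$ are chosen below. Unless stated otherwise, use
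$$p^-=\Big(l,\frac{1-l}2,\frac{1-l}2\Big)\ \text{ if }T=1,\qquad p^+=\Big(\frac{1-h}2,h,\frac{1-h}2\Big)\ \text{ if }T=2,$$
and the uniform vector if $T=3$. All entries lie in $[l,h]$.

Let $z_j=y_j(1-h)=y_{j+1}(1-l)$. By (1):

- level $j$ with $T=2$ gives $q=(z_j/2,\,1-z_j,\,z_j/2)$;
- level $j+1$ with $T=1$ gives $q=(1-z_j,\,z_j/2,\,z_j/2)$;
- $T=3$ gives $q_1=q_2$.

The first two vectors differ by interchanging $q_1$ and $q_2$. They are equally probable when $\pi_2m_j=\pi_1m_{j+1}$. Only level 0 with $T=1$ has no partner. We handle it in two ways.

*First construction.* Take $y_0=1-\alpha_0$ and $m_j=(1-\rho)\rho^j$. At level 0 with $T=1$, use $p=(l,h,\frac13)$, which gives $q_1=q_2$ by (10). All the pairs are balanced, so $q_1$ and $q_2$ have the same distribution. By (10) and (11),
$$\mathbb Ey=\frac{y_0(1-\rho)}{1-\rho\gamma}=\frac{\theta\,y_0(1-l)}{C(\theta)}=\frac{\theta(1-\tau_0)}{C(\theta)}.$$

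*Second construction.* Take $y_0=1$, $m_0=\theta/(1+\theta)$, and $m_j=m_0\rho^{j-1}/\pi_1$ for $j\ge1$. These probabilities sum to $m_0(1+1/\theta)=1$. At level 0, use $p^+$ for every $T$. The whole level then has $q=(z_0/2,1-z_0,z_0/2)$. It balances level 1 with $T=1$, because $m_0=\pi_1m_1$. The remaining pairs are balanced as before. By (11),
$$\mathbb Ey=m_0\Big(1+\frac{\gamma}{\pi_1-\pi_2\gamma}\Big)=m_0\,\frac{C(\theta)+1-h}{C(\theta)}=\frac{\theta(1-\tau_1(\theta))}{C(\theta)}.$$

The smaller of the two means is $U(\theta)$. ∎

**Proof of Theorem 2.** Whenever $U(\theta)\le1-a$, Propositions 4 and 1(iii) give two indistinguishable models with $\mathbb E\alpha\ge a$. This covers all $\theta\in(0,1)$ if $a\le\alpha_0$, and all $\theta\in(0,\theta^*]$ otherwise.

Now let $a>\alpha_0$, $\theta>\theta^*$ and $\tau=\tau(\theta^*)$. Then $\tau(\theta)\le\tau\le h$. By Propositions 1(ii) and 3, the margins are at least
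$$\theta(1-\tau)-C(\theta)(1-a)=\frac{2\beta(1-a)}{9}\Big(\frac{\theta}{\theta^*}-1\Big)>0 .$$
The equality holds because both sides are affine in $\theta$ and agree at $0$ and at $\theta^*$. Proposition 1(i) gives consistency.

Finally, $\tau(\theta^*)=\frac13+O(\beta)$. The equation $U(\theta^*)=1-a$ therefore reads $\theta^*(6a+O(\beta))=2\beta(1-a)$, which gives the expansion. ∎

### Independent bias

**Proof of Proposition 5.** Up to a constant, $f(x)=(x-\frac13)^2$. Condition on $(\alpha,p)$, which leaves the distribution of $T$ unchanged. Put $x_i=y(p_i-\frac13)$. Then $q_i-\frac13=\alpha(\mathbf 1\{T=i\}-\frac13)+x_i$, so
$$\mathbb E\big[(q_i-\tfrac13)^2\mid\alpha,p\big]=\alpha^2\big(\tfrac19+\tfrac{\pi_i}3\big)+2\alpha x_i\big(\pi_i-\tfrac13\big)+x_i^2 .$$
The conditional margin is thus
$$\tfrac13\theta\alpha^2+\tfrac23\theta\alpha(2x_1+x_2)+x_1^2-x_2^2 .$$
We have $|x_i|\le\beta y/3$ and $2x_1+x_2=x_1-x_3\ge-2\beta y/3$. Substitute these bounds and take expectations. ∎

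**Proof of Proposition 6.** Write $f=f_a$. We have $f'\in[-3r,6r]$, and on $(0,1)$
$$f''(x)=9r(r-1)\,v(x)^{r-2},\qquad v(x)=\min\{3x,\tfrac32(1-x)\}.$$
Condition on $(\alpha,p)$ with $y>0$. Put $u_i=yp_i\in[yl,yh]$ and
$$F(u)=\tfrac13f(\alpha+u)+\tfrac23f(u),\qquad\Lambda(u)=f(\alpha+u)-f(u).$$
The conditional mean of $f(q_i)$ is $F(u_i)+(\pi_i-\frac13)\Lambda(u_i)$. The conditional margin is therefore
$$F(u_1)-F(u_2)+\tfrac\theta3\big(2\Lambda(u_1)+\Lambda(u_2)\big).\tag{12}$$

The function $F$ is convex, and by (7)
$$F'(y/3)=\tfrac13\big(-6\Psi'(y)\big)+\tfrac23\big(3\Psi'(y)\big)=0 .$$
Hence $F(u_1)\ge F(y/3)$.

For $u\in[yl,yh]$, both $3u$ and $\frac32(y-u)$ lie in $[y(1-\beta),y(1+\beta)]$. Both $v(u)$ and $v(\alpha+u)$ are at least the smaller of these two numbers. Also $v(u)\le3u$ and $v(\alpha+u)\le\frac32(y-u)$. So both lie in the same interval, and $F''(u)\le9r(r-1)Ky^{r-2}$. Since $|u_2-y/3|\le\beta y/3$ and $r(r-1)\beta^2=\kappa$, Taylor's theorem gives
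$$F(u_2)-F(y/3)\le\tfrac12K\kappa\,y^r .$$

Next, $\Lambda(y/3)=3\Psi(y)$ and $|\Lambda'|\le9r$, so $\Lambda(u_i)\ge3\Psi(y)-3r\beta y$. Hence (12) is at least
$$3\theta\big(\Psi(y)-r\beta y\big)-\tfrac12K\kappa\,y^r .\tag{13}$$
When $y=0$, the conditional margin is $\theta(f(1)-f(0))=3\theta\Psi(0)$, so this bound still holds.

Finally, $\mathbb E\Psi(y)=\mathbb Ey^r+r\,\mathbb E\alpha-1\ge\mathbb Ey^r$. The function $\Psi$ is convex and decreasing, and $(1-1/r)^{r-1}\ge1/e$. Therefore
$$\mathbb E\Psi(y)\ge\Psi(1-a)=(1-1/r)^r\ge\frac{1-a}{e}\ge\frac{\mathbb Ey}{e}.$$
Taking expectations in (13) and using these bounds on $\mathbb Ey^r$ and $\mathbb Ey$ proves the claim. ∎

**Proof of Proposition 7.** We first make the distributions of $q_1$ and $q_2$ agree outside a short interval. We then add genes with $\alpha=0$ to remove the remaining difference exactly.

*Step 1: choice of $\zeta$ and $\theta$.* For $0\le v<1$, put $A(v)=\frac12[(1+v)^{-t}+(1-v)^{-t}]$. Its power series has nonnegative coefficients, so $A(v)\ge1+t(t+1)v^2/2$. Consider
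$$J(\zeta)=\frac{2(1-\zeta)^{-t}}{A(b)}-A(b/2)(1+\zeta/2)^t .$$
Clearly $J(0)<1$. Let $w=t\operatorname{artanh}b$. By convexity of $\operatorname{artanh}$, we have $w\le tb\ln3\le\ln3$ and $2t\operatorname{artanh}(b/2)\le w$. Hence
$$J(b)=2(1+\tanh w)-\tfrac12\big(1+e^{2t\operatorname{artanh}(b/2)}\big)\ge1+\tfrac12\big(4\tanh w+1-e^w\big).$$
The last bracket is concave in $w\ge0$. It equals $0$ at $w=0$ and $6/5$ at $w=\ln3$. Thus $J(b)\ge1$, and some $\zeta\in(0,b]$ has $J(\zeta)=1$.

Set
$$R=A(b/2)(1+\zeta/2)^t,\qquad\theta=\frac{R-1}{R+2}.$$
Since $R-1\ge t(t+1)b^2/8$, the stated lower bound on $\theta$ holds. Moreover, $\pi_1/\pi_2=R$ and $(1-\pi_2)/(1-\pi_1)=(1+R)/2$. The equation $J(\zeta)=1$ and the definition of $R$ become
$$(1-\pi_1)(1-\zeta)^{-t}=(1-\pi_2)A(b),\qquad\pi_1(1+\zeta/2)^{-t}=\pi_2A(b/2).\tag{14}$$

*Step 2: the base model.* Let $y$ have density $ty^{t-1}$ on $(0,1)$, and let $\sigma$ be a uniform random sign. Take $y,\sigma,T$ independent, and set
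$$p=\tfrac13\,(1-\zeta,\ 1+\sigma b,\ 1+\zeta-\sigma b).$$
The bias is at most $b+\zeta\le1$, and $\mathbb E\alpha=1/(1+t)$. The variable $q_i$ equals $yp_i$ if $T\ne i$ and $1-y(1-p_i)$ if $T=i$. Its distribution $\nu_i$ thus has density
$$(1-\pi_i)\,t x^{t-1}\,\mathbb E\big[p_i^{-t}\mathbf 1\{x<p_i\}\big]+\pi_i\,t(1-x)^{t-1}\,\mathbb E\big[(1-p_i)^{-t}\mathbf 1\{x>p_i\}\big].$$

Both $p_1$ and $p_2$ lie in $I=[\frac{1-b}3,\frac{1+b}3]$. To the left of $I$, the densities for $i=1,2$ agree by the first identity in (14). To the right of $I$, they agree by the second. On $I\subseteq[\frac16,\frac12]$, each is at most $\max\{t/x,\,t/(1-x)\}\le6t$.

Write $\nu_1-\nu_2=\Delta^+-\Delta^-$ for the decomposition into positive and negative parts. Both parts are supported on $I$ and have the same mass $\mu$, with $\mu\le\nu_1(I)\le4tb$.

*Step 3: exact equality.* If $\mu=0$, keep the base model. Otherwise, independently of $T$, mix three kinds of genes in proportions $1:\mu:\mu$:

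- genes from the base model;
- genes with $\alpha=0$ and $p=(x,\frac13,\frac23-x)$, where $x\sim\Delta^-/\mu$;
- genes with $\alpha=0$ and $p=(\frac13,x,\frac23-x)$, where $x\sim\Delta^+/\mu$.

The added genes have bias at most $b$, and $(\alpha,p)$ remains independent of $T$. With $\delta_{1/3}$ denoting a point mass, the distributions of $q_1$ and $q_2$ are now
$$\frac{\nu_1+\Delta^-+\mu\,\delta_{1/3}}{1+2\mu}\qquad\text{and}\qquad\frac{\nu_2+\Delta^++\mu\,\delta_{1/3}}{1+2\mu}.$$
These are equal. The mean quality is $1/((1+t)(1+2\mu))$, which satisfies the stated bound.

*Step 4: expansion.* Let $t$ range over a compact subset of $(0,\infty)$, and let $b\to0$. Expanding $J(\zeta)=1$ gives, uniformly,
$$\tfrac32t\zeta-\tfrac98t(t+1)b^2=O(\zeta^2+\zeta b^2+b^4).$$
As $\zeta\le b$, this first yields $\zeta=O(b^2)$ and then $\zeta=\frac34(t+1)b^2+O(b^4)$. Hence
$$R-1=\tfrac18t(t+1)b^2+\tfrac12t\zeta+O(b^4)=\tfrac12t(t+1)b^2+O(b^4),$$
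and $\theta=t(t+1)b^2/6+O(b^4)$. ∎

**Proof of Theorem 3.** Put $\omega=(1-a)/a$, so that $\kappa=\beta^2\omega(\omega+1)$.

*Upper bounds in (i).* Let $\bar\alpha=\mathbb E\alpha\ge a$. Then $\bar\alpha^2\le\mathbb E\alpha^2\le\bar\alpha$, and so
$$\frac{\mathbb E[\alpha y]}{\mathbb E\alpha^2}=\frac{\bar\alpha}{\mathbb E\alpha^2}-1\le\omega,\qquad\frac{\mathbb Ey^2}{\mathbb E\alpha^2}=1+\frac{1-2\bar\alpha}{\mathbb E\alpha^2}\le\max(\omega,\omega^2).$$
The second bound follows by evaluating at the two extreme values of $\mathbb E\alpha^2$. Since $\beta^2\max(\omega,\omega^2)=\kappa\max(a,1-a)$, Proposition 5 bounds the margins below by
$$\tfrac19\,\mathbb E\alpha^2\,\big[\theta(3-4\beta\omega)-\kappa\max(a,1-a)\big].$$
With $\mathbb E\alpha^2\ge a^2$ and Proposition 1(i), this proves (8). If $\kappa\le\frac14$, then $\beta\omega\le\sqrt\kappa\le\frac12$, and (8) gives $\theta_c\le\kappa$. Otherwise $\theta_c\le1\le4\kappa$.

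*Lower bound in (i).* Apply Proposition 7 with $t=\omega/13$ and $b=\min\{\beta/2,1/t\}$. The bias is at most $2b\le\beta$. Since $b\le\frac12$ and $tb\le1$,
$$(1+t)(1+8tb)\le1+t+4t+8t=1/a,$$
so $\mathbb E\alpha\ge a$. Also $t(t+1)b^2\ge\min\{\kappa/676,\,1\}$. By Proposition 1(iii), $\theta_{\rm ind}$ is at least the value of $\theta$ in this model. This value is at least $c_0\min\{1,\kappa\}$ with $c_0=1/(32\cdot676)$.

*Upper bound in (ii).* For $\beta<a/e$, Propositions 6 and 1(i) show that the threshold of $\varphi_a$ is at most
$$\frac{K\kappa}{6(1-e\beta/a)}=\frac\kappa6+O(\beta^3).$$

*Lower bound in (ii).* Choose $t\in(0,\omega)$ with $(1+t)(1+8t\beta)=1/a$. Then $t=\omega-O(\beta)$, so $t\in[\omega/2,\omega]$ for small $\beta$. Proposition 7 gives a constant $c_1$, depending only on $a$, such that $\zeta\le c_1b^2$ for all these $t$ and all small $b$.

Take $b=\beta-c_1\beta^2$. For small $\beta$, the resulting model has bias at most $b+\zeta\le\beta$ and mean quality at least $a$. By Proposition 1(iii),
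$$\theta_{\rm ind}(a,\beta)\ge\frac{t(t+1)b^2}{6}+O(b^4)=\frac\kappa6+O(\beta^3).$$
The two bounds match. ∎
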